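\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\drm}{\mathrm{d}}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{\textbf{A Short Proof of the Stochastic Maximum Principle for
Jump-Diffusion Systems with Counting-Process Observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

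\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the maximum principle of Xiong and Yang for a
controlled jump-diffusion observed through counting processes whose intensities
depend on the state. All controlled likelihood ratios are bounded by one
exponential of the total observation count, and weighting by its square only
changes the rate of the reference Poisson processes. Both adjoint equations are
therefore solved by the classical $L^2$ theory. An exact formula for the
difference of two costs then gives the stationarity condition by dominated
convergence, with no variational equation for the state or the likelihood. No
hypothesis is added, and the integrability of the first adjoint process improves
from order $3/2$ to order $2$.
\end{abstract}

\noindent\textbf{Keywords:} Stochastic maximum principle; partial observation;
counting processes; backward stochastic differential equations; change of measure.

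\section{Introduction}\label{sec:intro}

In many control problems the controller sees only the times and types of certain
events, which occur at rates determined by a hidden state. The transaction-price
model of \citet{zeng2003} is an example of such an observation scheme. Under a
reference measure the observations become standard Poisson processes, and the
control acts on the pair formed by the state $X$ and a likelihood ratio $M$.

Two difficulties come from $M$. Its dynamics contain the products
$M\lambda_k(X,t)$, so the augmented system is not globally Lipschitz and is
laborious to differentiate with respect to the control. In addition, the backward
stochastic differential equation (BSDE) adjoint to $X$ contains the products
$M\gamma^k$, where the $\gamma^k$ are martingale integrands of the BSDE adjoint
to $M$. Since $M$ may be unbounded, square integrability of $\gamma^k$ alone does
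not give square integrability of $M\gamma^k$.

Maximum principles with jumps go back to \citet{tangli1994}. Partial observation
was treated by \citet{tang1998} for diffusions and by \citet{zhengshi2023} for
mixed Brownian and jump observations. These proofs linearize the state equation.
Another classical device is to express the difference of two costs exactly
through the Hamiltonian. It underlies sufficient conditions such as that of
\citet{framstad2004}, the variational formula of \citet{mouyong2007}, and the
convergence analysis of \citet{kerimkulov2021}. Recently \citet{ma2026} used an
exact formula based on a smooth random cost field to obtain necessary conditions
for fully observed jump-diffusions without expanding the state.

The result reproved here is Theorem~11 of \citet{xiongyang2026a}, together with
the well-posedness statement on which it rests, their Lemma~10. They construct
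first variations of $X$ and $M$ and prove that both difference quotients
converge. They solve the first adjoint equation by a contraction in $L^{3/2}$,
using the It\^o isomorphism of \citet{dirksen2014} to control the Poisson
integrand; see \citet{krusepopier2017} for the difficulties that jumps cause
below exponent $2$. The closest later work is \citet{xiongyang2026b}, which
allows mean-field terms and vanishing intensities. There the reference rate is
chosen above all the intensities, so that the product formula for the likelihood
gives a deterministic bound. Our change of rate is closely related to that
choice. That paper still differentiates the state and the likelihood, and it
requires moments of all orders for the control and the jump coefficient.

We keep the unit-rate reference measure and the moment assumptions of
\citet{xiongyang2026a}, and simplify the proof in two places.
\begin{enumerate}
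\item We solve the second adjoint equation under a faster Poisson rate. This
shows that $M\gamma^k$ is square integrable after all, so the first adjoint
equation is an ordinary $L^2$ BSDE. The It\^o isomorphism and the $L^{3/2}$
contraction are not needed.
\item We combine the classical cost-difference computation with the fact that the
Hamiltonian is affine in the likelihood. The increment of $M$ cancels exactly. It
then suffices that $X$ be Lipschitz and $M$ be continuous in the perturbation
parameter, so neither process is differentiated.
\end{enumerate}
We quote only standard results of stochastic calculus, which the original proof
also uses.

Section~\ref{sec:formulation} describes the model and states these results.
Section~\ref{sec:SMP} proves the maximum principle, and
Section~\ref{sec:conclusion} is a summary. Appendix~\ref{app} proves the moment
bounds and the well-posedness of the adjoint equations.

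\section{Problem formulation and preliminaries}\label{sec:formulation}
\subsection{Problem formulation}

Fix $T>0$ and a convex set $\UU\subseteq\RR$ containing $0$. Let $W$ be a
Brownian motion and $\bar N$ an independent Poisson random measure with intensity
$\nu(\drm\zeta)\drm t$, where $\nu$ is $\sigma$-finite on a Polish space $\cE$.
Write $\tilde N=\bar N-\nu\,\drm t$. A $\UU$-valued control $u$ drives the state
\begin{equation}\label{eq:state}
\drm X(t)=b(t,X(t),u(t))\drm t+\sigma(t,X(t),u(t))\drm W(t)
+\int_\cE\eta(t,X(t-),u(t),\zeta)\tilde N(\drm\zeta,\drm t),
\end{equation}
with $X(0)=x_0\in\RR$. The controller observes counting processes
$Y=(Y_1,\dots,Y_n)$ whose intensities under the physical measure $\PP^u$ are
$\lambda_k(X(t-),t)$. The observation filtration $\mathbb F^Y$ is given by
$\cF^Y_t=\sigma\{Y(s):s\le t\}$, and the cost to be minimized is
\[
J(u)=\EE^{\PP^u}\Big[\Phi(X(T))+\int_0^Tf(t,X(t),u(t))\drm t\Big].
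\]

Let $\|\cdot\|_p$ be the norm of $L^p(\cE,\nu)$ and put
$\|\cdot\|_{2,4}=\|\cdot\|_2+\|\cdot\|_4$. All coefficients are Borel measurable,
and we assume the following for some constants $K,c\ge1$.

\begin{assumption}\label{ass:1}
The functions $b,\sigma,f$ are $C^1$ in $(x,u)$, the function $\Phi$ is $C^1$,
and $(x,u)\mapsto\eta(t,x,u,\cdot)$ is $C^1$ with values in
$L^2(\cE,\nu)\cap L^4(\cE,\nu)$. At the points $(t,0,0)$ we have
$|b|+|\sigma|+\|\eta\|_{2,4}+|f|\le K$, and everywhere
\begin{gather*}
|b_x|+|b_u|+|\sigma_x|+|\sigma_u|+\|\eta_x\|_{2,4}+\|\eta_u\|_{2,4}\le K,\\
|f_x|+|f_u|\le K(1+|x|+|u|),\qquad |\Phi'|\le K(1+|x|).
\end{gather*}
\end{assumption}

\begin{assumption}\label{ass:2}
Each $\lambda_k$ is $C^1$ in $x$, with $c^{-1}\le\lambda_k\le c$ and
$|\lambda_k'|\le K$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:1} restates Assumption~1 of \citet{xiongyang2026a}. Their
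Assumptions~3 and~4 imply Assumption~\ref{ass:2}, with
$c=\max\{1,K_2,(K_1\delta_p)^{-1}\}$ in their notation. Their Assumption~2, on
the independence of the noises, yields the reference space below, on which their
theorem is formulated. They write $t-$ for the time argument of $\lambda_k$. This
matters at only countably many deterministic times, so it changes no integral
below.
\end{remark}

\subsection{Reference-measure formulation}

Under the reference probability $\QQ$, the noises $W,\bar N,Y_1,\dots,Y_n$ are
independent and each $Y_k$ is a Poisson process of rate one. We work in the usual
augmentation $(\hat\cF_t)$ of the filtration they generate, and write
$\EE=\EE^\QQ$. For a $\UU$-valued, $\mathbb F^Y$-predictable process $u$ with
square-integrable paths, let $X^u$ be the solution of the Lipschitz equation
\eqref{eq:state}. The likelihood ratio solves
\[
\drm M^u(t)=M^u(t-)\sum_{k=1}^n\big(\lambda_k(X^u(t-),t)-1\big)\drm(Y_k(t)-t),
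\qquad M^u(0)=1.
\]
Solving between the jumps of $Y$ gives the usual product formula
\begin{equation}\label{eq:M}
M^u(t)=\exp\Big\{\sum_{k=1}^n\int_0^t\big(1-\lambda_k(X^u(s),s)\big)\drm s\Big\}
\prod_{k=1}^n\ \prod_{s\le t:\,\Delta Y_k(s)=1}\lambda_k(X^u(s-),s).
\end{equation}
The physical measure is $\drm\PP^u=M^u(T)\drm\QQ$, and it is equivalent to $\QQ$.
The control is admissible, written $u\in\cU_{ad}$, if
$\EE^{\PP^u}\int_0^T|u|^{4p_0}\drm t<\infty$ for some $p_0>1$. Its cost is
\begin{equation}\label{eq:cost}
J(u)=\EE\Big[M^u(T)\Phi(X^u(T))+\int_0^TM^u(t)f(t,X^u(t),u(t))\drm t\Big].
\end{equation}

For a predictable triple $Z=(z,\psi,l)$ we abbreviate
\[
Z\cdot\drm\cN=z\,\drm W+\int_\cE\psi(\zeta)\tilde N(\drm\zeta,\drm t)
+\sum_{k=1}^nl^k\,\drm(Y_k(t)-t).
\]
Norms and inner products of triples are those of
$\RR\times L^2(\cE,\nu)\times\RR^n$. The letter $C$ denotes a constant that may
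change between occurrences. We use three standard facts.
\begin{enumerate}
\item[(F1)] \emph{The BDG and Kunita inequalities}
\citep[Section~4.4]{applebaum2009}. If $\drm V=a\,\drm t+(z,\psi,0)\cdot\drm\cN$
and $V(0)$ is deterministic, then for $t\le T$,
\[
\EE\sup_{s\le t}|V(s)|^4\le
C|V(0)|^4+C\,\EE\int_0^t\big(|a|+|z|+\|\psi\|_{2,4}\big)^4\drm s.
\]
\item[(F2)] \emph{Lipschitz BSDEs in $L^2$} \citep{tangli1994,barles1997}. Let
$g(t,V,Z)$ be progressively measurable and uniformly Lipschitz in $(V,Z)$. Let
$\chi$ be $\hat\cF_T$-measurable, with
$\EE[\chi^2+\int_0^Tg(t,0,0)^2\drm t]<\infty$. Then
\[
\drm V=-g(t,V,Z)\drm t+Z\cdot\drm\cN,\qquad V(T)=\chi,
\]
has exactly one solution with $\EE[\sup_t|V|^2+\int_0^T|Z|^2\drm t]<\infty$.
\item[(F3)] \emph{Integration by parts in $L^2$.} For $i=1,2$, let
$\drm V_i=a_i\drm t+Z_i\cdot\drm\cN$, where $V_i(0)$ is deterministic and
$\EE\int_0^T(a_i^2+|Z_i|^2)\drm t<\infty$. Then
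\[
\EE[V_1(T)V_2(T)]=V_1(0)V_2(0)
+\EE\int_0^T\big(V_1a_2+V_2a_1+\langle Z_1,Z_2\rangle\big)\drm t.
\]
\end{enumerate}
They hold equally when the $Y_k$ have any constant rate $\kappa>0$, with
$Y_k(t)-\kappa t$ in place of $Y_k(t)-t$.

\section{Stochastic maximum principle}\label{sec:SMP}

Fix $u\in\cU_{ad}$ and put $(X,M)=(X^u,M^u)$. As in \citet{xiongyang2026a}, $u$
is called \emph{interior} if, for each bounded $\mathbb F^Y$-predictable process
$v$, the control $u+\epsilon v$ is admissible for all sufficiently small
$|\epsilon|$. Symbols such as $b_x(t)$, $\eta_x(t,\zeta)$ and $\lambda_k(t)$
denote coefficients evaluated along $(X(t-),u(t))$. Left limits are omitted in
$\drm t$-integrals.

Define a random variable $\Lambda\ge1$ and a probability $\QQ^*\sim\QQ$, with
expectation $\EE^*$, by
\begin{equation}\label{eq:Lambda}
\Lambda=e^{ncT}c^{\,Y_1(T)+\dots+Y_n(T)},\qquad
\frac{\drm\QQ^*}{\drm\QQ}=\frac{\Lambda^2}{\EE\Lambda^2}
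=\prod_{k=1}^nc^{2Y_k(T)}e^{(1-c^2)T}.
\end{equation}
The total count has a Poisson law, so $\Lambda$ has moments of all orders. Each
factor in the last product is the density of a Poisson process of rate $c^2$ with
respect to one of rate one. Thus under $\QQ^*$ the noises remain independent, $W$
and $\bar N$ keep their laws, and each $Y_k$ has rate $c^2$. Integrals of locally
square-integrable integrands against $W$ and $\tilde N$ are the same under both
measures, being limits in probability of the same elementary integrals. For every
random variable $\chi$,
\begin{equation}\label{eq:transfer}
\EE[\chi^2]\le\EE[(\Lambda\chi)^2]=\EE[\Lambda^2]\,\EE^*[\chi^2].
\end{equation}
An $L^2$ bound under $\QQ^*$ therefore absorbs a factor $\Lambda$ under $\QQ$.
The first lemma, proved in Appendix~\ref{app}, shows that this factor dominates
every likelihood ratio.

\begin{lemma}\label{lem:moment}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. For every $w\in\cU_{ad}$,
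\begin{gather}
\Lambda^{-1}\le M^w(t)\le\Lambda,\qquad 0\le t\le T,\label{eq:envelope}\\
\EE^*\Big[\int_0^T|w|^4\drm t+\sup_{t\le T}|X^w(t)|^4\Big]<\infty,\label{eq:moment}\\
\EE\sup_{t\le T}|X^w(t)-X(t)|^4\le C\,\EE\int_0^T|w-u|^4\drm t,\label{eq:lip}
\end{gather}
where $C$ does not depend on $w$.
\end{lemma}

The Hamiltonian is
\begin{align*}
H(t,u,x,m,\alpha,\beta,\gamma,\theta)
={}&b(t,x,u)\alpha+\sigma(t,x,u)\beta
+\int_\cE\eta(t,x,u,\zeta)\theta(\zeta)\nu(\drm\zeta)\\
&+m\Big[f(t,x,u)+\sum_{k=1}^n\gamma^k\big(\lambda_k(x,t)-1\big)\Big],
\end{align*}
and the adjoint equations are
\begin{align}
\drm\alpha(t)&=-H_x(t)\drm t+(\beta,\theta,\xi)\cdot\drm\cN,
&\alpha(T)&=M(T)\Phi'(X(T)),\label{eq:alpha}\\
\drm\bar\gamma(t)&=-H_m(t)\drm t+(\bar\beta,\bar\theta,\gamma)\cdot\drm\cN,
&\bar\gamma(T)&=\Phi(X(T)).\label{eq:gamma}
\end{align}
Here $H_x(t)$, $H_m(t)$ and $H_u(t)$ are the partial derivatives of $H$ along
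$(u,X,M,\alpha,\beta,\gamma,\theta)$. In particular,
\begin{align*}
H_x(t)&=b_x\alpha+\sigma_x\beta+\int_\cE\eta_x\theta\,\nu(\drm\zeta)
+M\Big[f_x+\sum_{k=1}^n\gamma^k\lambda_k'\Big],\\
H_m(t)&=f+\sum_{k=1}^n\gamma^k(\lambda_k-1).
\end{align*}

For $p>1$, let $\BB^p$ be the class of quadruples $(V,z,\psi,l)$, with $V$
adapted and c\`adl\`ag and $(z,\psi,l)$ predictable, such that
\[
\EE\Big[\Big(\sup_{t\le T}|V|^2+\int_0^Tz^2\drm t
+\int_0^T\!\!\int_\cE\psi^2\bar N(\drm\zeta,\drm t)
+\sum_{k=1}^n\int_0^T|l^k|^2\drm Y_k\Big)^{p/2}\Big]<\infty.
\]
This is the space $\mathbb S^p\times\mathbb H^p\times\mathbb J^p\times\mathbb K^p$
of \citet{xiongyang2026a}. Clearly $\BB^2\subseteq\BB^{3/2}$, and by the
compensation formula $\BB^2$ is the solution class in (F2). The next lemma is
also proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:adjoint}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Each of \eqref{eq:gamma} and
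\eqref{eq:alpha} has a unique solution in $\BB^2$. The solution of
\eqref{eq:alpha} is also unique in $\BB^{3/2}$.
\end{lemma}

From now on, $H(t,u,x,m)$ denotes the Hamiltonian with these adjoint processes
inserted. The following formula replaces the variational equations. It does not
contain the increment $M^w-M$.

\begin{lemma}\label{lem:difference}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. For $w\in\cU_{ad}$ and
$\delta X=X^w-X$,
\begin{equation}\label{eq:difference}
\begin{aligned}
J(w)-J(u)={}&\EE\Big[M^w(T)\big(\Phi(X^w(T))-\Phi(X(T))\big)-\alpha(T)\delta X(T)\Big]\\
&+\EE\int_0^T\big[H(t,w,X^w,M^w)-H(t,u,X,M^w)-H_x(t)\delta X\big]\drm t.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta$ denote the value of a quantity at $(w,X^w,M^w)$ minus its value at
$(u,X,M)$. By Lemmas~\ref{lem:moment} and~\ref{lem:adjoint}, the equations for
$\alpha,\bar\gamma,\delta X,\delta M$ have square-integrable coefficients; for
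the drift of $\alpha$, see \eqref{eq:weighted}. Apply (F3) to $\alpha\,\delta X$
and to $\bar\gamma\,\delta M$, and add the results:
\begin{align*}
&\EE\big[\alpha(T)\delta X(T)+\Phi(X(T))\delta M(T)\big]\\
&\quad=\EE\int_0^T\Big[\alpha\,\delta b+\beta\,\delta\sigma
+\int_\cE\theta\,\delta\eta\,\nu(\drm\zeta)
+\sum_{k=1}^n\gamma^k\delta\big(M(\lambda_k-1)\big)
-H_x\delta X-H_m\delta M\Big]\drm t\\
&\quad=\EE\int_0^T\big[\delta H-H_m\delta M-H_x\delta X-\delta(Mf)\big]\drm t.
\end{align*}
Since $H$ is affine in $m$,
\[
\delta H-H_m\delta M=H(t,w,X^w,M^w)-H(t,u,X,M^w).
\]
On the other hand, \eqref{eq:cost} gives
\[
J(w)-J(u)=\EE\big[M^w(T)\,\delta\Phi+\Phi(X(T))\delta M(T)\big]
+\EE\int_0^T\delta(Mf)\drm t.
\]
Eliminating $\EE[\Phi(X(T))\delta M(T)]$ yields \eqref{eq:difference}.
\end{proof}

We can now prove the maximum principle.

\begin{theorem}[{\citealp[Theorem~11]{xiongyang2026a}}]\label{th:main}
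Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $u\in\cU_{ad}$ be
optimal and interior. Let $(\alpha,\beta,\theta,\xi)\in\BB^{3/2}$ and
$(\bar\gamma,\bar\beta,\bar\theta,\gamma)\in\BB^2$ be the unique solutions of
\eqref{eq:alpha} and \eqref{eq:gamma} in these classes. Then,
$\drm t\otimes\drm\PP^u$-a.e.,
\[
\EE^\QQ\Big[\partial_uH\big(t,u(t),X(t),M(t),\alpha(t),\beta(t),\gamma(t),
\theta(t,\cdot)\big)\,\Big|\,\cF^Y_t\Big]=0.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:adjoint}, both solutions lie in $\BB^2$. Fix a bounded
$\mathbb F^Y$-predictable process $v$. The control $u_j=u+v/j$ is admissible for
all integers $j\ge j_0$. Let $(X_j,M_j)$ be its state, and put
$\delta X_j=X_j-X$. By \eqref{eq:lip},
\begin{equation}\label{eq:rate}
\EE\sup_{t\le T}|j\,\delta X_j(t)|^4\le C.
\end{equation}
Hence $D=(\sum_{j\ge j_0}\sup_t|\delta X_j(t)|^4)^{1/4}$ belongs to $L^4(\QQ)$.
It follows that $|\delta X_j|\le D$ and that, almost surely, $X_j\to X$ uniformly
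on $[0,T]$. The product in \eqref{eq:M} has finitely many factors, so almost
surely $M_j(t)\to M(t)$ for all $t$.

Define
\begin{align*}
A_j&=M_j(T)\int_0^1\Phi'\big(X(T)+r\,\delta X_j(T)\big)\drm r,\\
\big(B_j(t),G_j(t)\big)&=\int_0^1(\partial_xH,\partial_uH)
\big(t,u+rv/j,X+r\,\delta X_j,M_j\big)\drm r.
\end{align*}
Optimality, Lemma~\ref{lem:difference} and the fundamental theorem of calculus
give
\begin{equation}\label{eq:quotient}
\begin{aligned}
0\le j\big(J(u_j)-J(u)\big)
={}&\EE\big[(A_j-\alpha(T))\,j\,\delta X_j(T)\big]\\
&+\EE\int_0^T(B_j-H_x)\,j\,\delta X_j\,\drm t+\EE\int_0^TG_jv\,\drm t.
\end{aligned}
\end{equation}
For almost every $(t,\omega)$ we have $\theta(t,\cdot)\in L^2(\cE,\nu)$, so $H$
is $C^1$ in $(u,x,m)$. Thus $A_j\to\alpha(T)$ almost surely, and
$(B_j,G_j)\to(H_x,H_u)$ almost everywhere. By \eqref{eq:envelope} and the
assumptions,
\begin{align*}
|A_j|&\le C\Lambda\big(1+|X(T)|+D\big),\\
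|B_j|+|G_j|&\le C\big(|\alpha|+|\beta|+\|\theta\|_2\big)
+C\Lambda\big(1+|X|+|u|+|\gamma|+D\big).
\end{align*}
These bounds do not depend on $j$. They are square integrable by
Lemma~\ref{lem:adjoint}, \eqref{eq:weighted} and $\Lambda,D\in L^4(\QQ)$. By
dominated convergence, all three limits hold in $L^2$. The Cauchy--Schwarz
inequality and \eqref{eq:rate} now show that the first two terms on the right of
\eqref{eq:quotient} tend to zero. Therefore $\EE\int_0^TH_uv\,\drm t\ge0$.
Replacing $v$ by $-v$, we obtain
\[
\EE\int_0^TH_u(t)v(t)\drm t=0.
\]

Finally, take $v=\mathbf 1_F\mathbf 1_{(s,t]}$ with $F\in\cF^Y_s$ and
differentiate in $t$. This gives $\EE[\mathbf 1_FH_u(t)]=0$ for almost every
$t>s$. Let $s$ run through the rationals and $F$ through a countable algebra
generating $\cF^Y_s$. Then, for almost every $t$, we have
$\EE[H_u(t)\mid\cF^Y_s]=0$ for all rational $s<t$. Since $Y(t)=Y(t-)$ almost
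surely, these $\sigma$-fields generate $\cF^Y_t$ up to null sets. Hence
$\EE[H_u(t)\mid\cF^Y_t]=0$, and $\PP^u\sim\QQ$ completes the proof.
\end{proof}

\begin{remark}
Interiority is used only to make both $v$ and $-v$ feasible directions. At any
optimal control, the same proof gives $\EE\int_0^TH_uv\,\drm t\ge0$ for every
bounded $v$ such that $u+\epsilon v\in\cU_{ad}$ for all small $\epsilon>0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The maximum principle of \citet{xiongyang2026a} follows from two properties of
the likelihood ratio. It is dominated by an exponential of the observation count,
which places both adjoint equations in $L^2$. It also enters the Hamiltonian
affinely, which removes its increment from the difference of two costs. What
remains is a Gronwall estimate and dominated convergence.

\appendix
\section{Proofs of the lemmas in Section~\ref{sec:SMP}}\label{app}

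\begin{proof}[\textbf{Proof of Lemma~\ref{lem:moment}}]
In \eqref{eq:M} the exponent has modulus at most $ncT$. The product has at most
$\sum_kY_k(T)$ factors, each in $[c^{-1},c]$. This proves \eqref{eq:envelope}.
Consequently $\EE^{\PP^w}\Lambda^q\le\EE\Lambda^{q+1}<\infty$ for every $q$, and
\[
\EE\int_0^T\Lambda^2|w|^4\drm t\le\EE^{\PP^w}\int_0^T\Lambda^3|w|^4\drm t<\infty
\]
by H\"older's inequality with exponent $p_0$. Thus
$\EE^*\int_0^T|w|^4\drm t<\infty$.

Next, let $V$ be as in (F1), and suppose that
$|a|+|z|+\|\psi\|_{2,4}\le C(|V(t-)|+h(t))$ with $h\in L^4(\drm t\otimes\drm\QQ)$.
Stop $V$ when $|V|$ first exceeds $R$, apply (F1) and Gronwall's inequality, and
let $R\to\infty$. This gives
\begin{equation}\label{eq:gronwall}
\EE\sup_{t\le T}|V(t)|^4\le C\Big(|V(0)|^4+\EE\int_0^Th^4\drm t\Big).
\end{equation}
The same argument applies under $\QQ^*$. Taking $V=X^w$ and $h=1+|w|$ under
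$\QQ^*$ completes the proof of \eqref{eq:moment}. Taking $V=X^w-X$ and $h=|w-u|$
under $\QQ$ proves \eqref{eq:lip}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:adjoint}}]
\emph{Existence and uniqueness in $\BB^2$.} Since
$\drm(Y_k-t)=\drm(Y_k-c^2t)+(c^2-1)\drm t$, equation \eqref{eq:gamma} can be
written as
\[
\drm\bar\gamma=-\Big[f+\sum_{k=1}^n\gamma^k(\lambda_k-c^2)\Big]\drm t
+\bar\beta\,\drm W+\int_\cE\bar\theta\,\tilde N(\drm\zeta,\drm t)
+\sum_{k=1}^n\gamma^k\drm(Y_k-c^2t).
\]
This is a Lipschitz BSDE under $\QQ^*$. The functions $f$ and $\Phi$ grow at most
quadratically, so by \eqref{eq:moment} the data $f(t)$ and $\Phi(X(T))$ are
square integrable under $\QQ^*$. Hence (F2) gives a solution that is square
integrable under $\QQ^*$. By \eqref{eq:transfer} it belongs to $\BB^2$, where it
is unique by (F2) under $\QQ$. Moreover, \eqref{eq:transfer} and
\eqref{eq:moment} give
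\begin{equation}\label{eq:weighted}
\EE\Big[\Lambda^2\Big(1+\sup_{t\le T}|X(t)|^2
+\int_0^T\big(|u|^2+|\gamma|^2\big)\drm t\Big)\Big]<\infty.
\end{equation}

The generator of \eqref{eq:alpha} is uniformly Lipschitz in
$(\alpha,\beta,\theta)$, because $b_x$, $\sigma_x$ and $\|\eta_x\|_2$ are
bounded. By \eqref{eq:envelope}, its data satisfy
\[
|M(T)\Phi'(X(T))|\le C\Lambda(1+|X(T)|),\qquad
M\Big|f_x+\sum_{k=1}^n\gamma^k\lambda_k'\Big|\le C\Lambda(1+|X|+|u|+|\gamma|).
\]
They are square integrable under $\QQ$ by \eqref{eq:weighted}. So (F2) gives a
unique solution of \eqref{eq:alpha} in $\BB^2$.

\emph{Uniqueness in $\BB^{3/2}$.} We use the classical duality between a linear
BSDE and a stochastic exponential; see, for example, \citet{quenezsulem2013}. Let
$(\alpha,\beta,\theta,\xi)$ now denote the difference of two solutions in
$\BB^{3/2}$, so that
\[
\drm\alpha=-\Big[b_x\alpha+\sigma_x\beta+\int_\cE\eta_x\theta\,\nu(\drm\zeta)\Big]\drm t
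+(\beta,\theta,\xi)\cdot\drm\cN,\qquad\alpha(T)=0.
\]
Double integrals below are over $(0,T]\times\cE$. Splitting
$\bar N=\nu\,\drm t+\tilde N$ and using the It\^o isometry, we get
$\EE(\iint\eta_x^2\drm\bar N)^2\le K^4(T^2+T)\cdot2$. By compensation and the
Cauchy--Schwarz inequality,
\[
\EE\iint|\eta_x\theta|\,\drm\nu\,\drm t
\le\EE\Big[\Big(\iint\eta_x^2\drm\bar N\Big)^{1/2}
\Big(\iint\theta^2\drm\bar N\Big)^{1/2}\Big]<\infty,
\]
since the two factors lie in $L^4$ and $L^{3/2}$, and $\frac14+\frac23<1$. Thus
the integral of $\eta_x\theta$ against $\bar N$ can be compensated.

Fix $s\in[0,T]$, and let $\Gamma$ solve
\[
\drm\Gamma(t)=\Gamma(t-)\big[b_x\drm t+(\sigma_x,\eta_x,0)\cdot\drm\cN\big]
\quad\text{on }(s,T],\qquad\Gamma(s)=1.
\]
By \eqref{eq:gronwall} with $h=0$, we have $\sup_t|\Gamma|\in L^4(\QQ)$. As
$\bar N,Y_1,\dots,Y_n$ have no common jump times,
\[
\drm[\alpha,\Gamma]=\Gamma(t-)\Big[\sigma_x\beta\,\drm t
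+\int_\cE\eta_x\theta\,\bar N(\drm\zeta,\drm t)\Big].
\]
After compensation, all drift terms in $\drm(\alpha\Gamma)$ cancel. So
$\alpha\Gamma$ is a local martingale on $[s,T]$. It is dominated by
$\sup_t|\alpha|\sup_t|\Gamma|$, which is integrable by the same H\"older
inequality, and it is therefore a martingale. Hence
$\alpha(s)=\EE[\alpha(T)\Gamma(T)\mid\hat\cF_s]=0$. Since $s$ is arbitrary and
$\alpha$ is c\`adl\`ag, $\alpha$ vanishes identically. Finally,
\[
0=[\alpha]_T=\int_0^T\beta^2\drm t+\iint\theta^2\drm\bar N
+\sum_{k=1}^n\int_0^T|\xi^k|^2\drm Y_k,
\]
so $(\alpha,\beta,\theta,\xi)$ is the zero element of $\BB^{3/2}$.
\end{proof}

\end{document}
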